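# Maximum Margin Bayesian Networks at Small Bayes Error: A Limit Law and the Sharp Constant √e for Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum margin Bayesian networks (MMBNs) can miss the Bayes classifier even when the network represents the true distribution. We determine by how much, in the limit of vanishing Bayes error and for sufficiently large training sets. We consider correctly specified, renormalizable networks with bounded feature degrees and alphabets, table entries bounded away from zero, and non-lattice log-odds. For two classes, or when one pair of classes accounts for the Bayes error, the ratio of the MMBN error to the Bayes error converges to an explicit function of one number, the parameter $\alpha$ that optimizes Chernoff's bound. This function equals $1$ only at $\alpha=1/2$, and its supremum is $\sqrt e$. Among convex losses of subexponential growth that vanish from a positive margin on, every loss other than the hinge has a strictly larger supremum. Finally, weighting each pairwise margin by its Chernoff parameter makes the ratio tend to $1$ for any fixed number of classes. With the hinge loss, learning remains a linear program.

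## 1 INTRODUCTION

Maximum margin Bayesian networks (Guo et al., 2005; Pernkopf et al., 2012) are Bayesian network (BN) classifiers whose parameters minimize a hinge loss of the log-probability ratios. Tschiatschek and Pernkopf (2013) proved that they are Bayes consistent for two classes and fully connected graphs. They also showed that consistency can fail for a correctly specified naive Bayes (NB) model. They asked why MMBNs nevertheless perform well, how their suboptimality depends on the true distribution, and how the objective should be changed to remove it.

The theory of surrogate losses does not answer these questions. Calibration results (Bartlett et al., 2006; Tewari and Bartlett, 2007) concern unrestricted score functions. Bounds for restricted classes (Awasthi et al., 2022) contain a gap term that need not vanish for the hinge loss when the model is correct. For linear scores, Cheng and Duchi (2025) give further inconsistency results, and Ben-David et al. (2012) show that the hinge loss is optimal up to a constant factor for worst-case guarantees in terms of margin error. Eguchi and Copas (2002) describe losses that recover linear log-odds, and the hinge loss is not among them.

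Exact results are available in other settings. Slopes are recovered up to scale under a linearity condition on the feature distribution (Li and Duan, 1989), which discrete networks generally violate. Gaussian universality is known when the sample size is proportional to the dimension (Montanari et al., 2023). Closest in spirit are the limits under infinite class imbalance of Owen (2007) and Glasserman and Li (2025). These are also governed by exponential tilting, but they describe the coefficients obtained from logistic-type losses.

In this paper, we answer the three questions in the regime where many features together make the Bayes error small. We compare errors by their ratio, which is much finer than comparing error exponents. For *regular* sequences of correctly specified networks (Definition 1) and training sets satisfying (4), we prove the following.

1. **A limit law.** Suppose that one pair of classes accounts for the Bayes error, as is always the case for two classes. Let $\alpha$ be its Chernoff parameter and $\beta=1-\alpha$. The ratio of the MMBN error to the Bayes error tends to
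$$\beta e^{\alpha b}+\alpha e^{-\beta b},\qquad b=\frac{\beta-\alpha}{2\alpha\beta}-\log\frac{\beta}{\alpha}.$$
The graph and its tables enter only through $\alpha$. An analogous law holds for every margin loss (Definition 2).
2. **The price of a margin.** For two classes, the supremum of this limit is $\sqrt e$. It is strictly larger for every margin loss other than the hinge.
3. **An asymptotically optimal margin objective.** If pairwise margins are weighted by their Chernoff parameters, the ratio tends to $1$ for any fixed number of classes.

The main difficulty is that the learner controls a growing number of parameters, while its objective is determined by rare events. We show that, near the decision boundary, every score function of bounded size behaves like a multiple of the true log-odds plus an independent offset. This reduces learning to a problem in two variables.

The change of measure that we use goes back to Chernoff (1952) and Bahadur and Ranga Rao (1960). We also borrow conditioning arguments from local limit theory (Dobrushin and Tirozzi, 1977; McDonald, 1979) and a summation by parts in the style of Stein (1972).

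Section 2 introduces the setting and Section 3 the learning objectives. Section 4 contains the results, and Section 5 illustrates them. Sections 6 and 7 discuss their scope and conclude. The lemmas are proved in the appendices.

## 2 BACKGROUND

Let $C\in\{1,\dots,K\}$ be the class and $\mathbf X=(X_1,\dots,X_L)$ discrete features, with true distribution $\mathrm P^*$. Write $P_j(\mathbf x)=\mathrm P^*(j,\mathbf x)$. The error probability of a classifier $h$ is $\mathrm{Err}(h)$, and the Bayes error is
$$\mathrm{Err}^*=\sum_{\mathbf x}\Big(\sum_jP_j(\mathbf x)-\max_jP_j(\mathbf x)\Big).$$

We consider directed acyclic graphs $\mathcal G$ in which $C$ is a root and a parent of every feature. Let $\mathrm{pa}(i)$ index the feature parents of $X_i$, and let $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$ be its family.

**Condition 1** (Renormalization; Wettig et al., 2003). *Whenever $\mathrm{pa}(i)\ne\emptyset$, there is $p(i)\in\mathrm{pa}(i)$ with $\mathrm{pa}(i)\subseteq\mathrm{fa}(p(i))$.*

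NB, tree-augmented NB and class-conditional Markov chains of any order satisfy this condition.

Let $\mathcal F$ be the vector space of functions $g(\mathbf x)=\sum_ig_i(\mathbf x_{\mathrm{fa}(i)})$. Under Condition 1, $e^g$ is proportional to a BN over the features. To see this, visit children before parents, normalize the factor of $i$ over $x_i$, and move the normalizer into the factor of $p(i)$. Consequently, the score vectors $f=(\log\mathrm P^{\mathcal B}(j,\cdot))_{j\le K}$ of BNs $\mathcal B$ with positive tables are, up to an additive constant, exactly the elements of $\mathcal F^K$. The classifier $h_f$ returns a class of largest score.

For classes $j\ne k$, define
$$t_{jk}=\log\frac{P_j}{P_k},\qquad Z_{jk}=\sum_{\mathbf x}\min(P_j,P_k),\qquad \Lambda_{jk}(\lambda)=\log\sum_{\mathbf x}P_j^{1-\lambda}P_k^{\lambda}.\tag{1}$$
The *Chernoff parameter* $\alpha_{jk}$ is the minimizer of $\Lambda_{jk}$ on $[0,1]$, so that $\alpha_{kj}=1-\alpha_{jk}$. Chernoff's bound states that $Z_{jk}\le B_{jk}:=\exp\Lambda_{jk}(\alpha_{jk})$. We measure the total information in the features by
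$$V=\sum_i\delta_i^2,\qquad \delta_i=\max_{j,k,\mathbf x}\left|\log\frac{\mathrm P^*(x_i\mid\mathbf x_{\mathrm{pa}(i)},j)}{\mathrm P^*(x_i\mid\mathbf x_{\mathrm{pa}(i)},k)}\right|.$$

Let $\mathrm{nb}(i)$ be the union of the families containing $i$. A *switch* $e$ at $i$ is an ordered pair of assignments to $\mathrm{nb}(i)$, called *off* and *on*, that differ exactly in coordinate $i$. If $e$ is off at $\mathbf x$, let $\mathbf x^e$ be the result of turning it on. For $g\in\mathcal F$, the *increment* $\nabla_eg=g(\mathbf x^e)-g(\mathbf x)$ does not depend on $\mathbf x$.

**Definition 1** (Regular Sequence). *A sequence of pairs $(\mathcal G,\mathrm P^*)$ with $K$ fixed is regular if the following hold.*

- **(R1)** *$\mathrm P^*$ is a BN on $\mathcal G$, and $\mathcal G$ satisfies Condition 1.*
- **(R2)** *For a constant $D$, each feature has at most $D$ values and at most $D$ adjacent features. All table entries of $\mathrm P^*$, including the class prior, are at least $1/D$.*
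- **(R3)** *$V\to\infty$, and for all $j\neq k$ and $\xi\ne0$,*
$$\liminf\frac1V\sum_e\sin^2(\xi\,\nabla_et_{jk})>0.\tag{2}$$
- **(R4)** *The numbers $\alpha_{jk}$ converge, and $Z_{jk}/\mathrm{Err}^*$ converges to some $w_{jk}$.*

*A pair of classes is critical if $w_{jk}>0$.*

Requirement (2) says that the increments of the log-odds do not concentrate on a lattice. Requirement (R4) can always be met by passing to a subsequence. We will see that $\log(1/\mathrm{Err}^*)=\Theta(V)$. The Bayes error may thus decay exponentially in $L$, or arbitrarily slowly.

All limits are taken along the sequence, whose index we suppress. Constants in $O$, $\Omega$ and $\Theta$ may depend on the sequence. In limit formulas, $\alpha_{jk}$ denotes the limiting value.

## 3 MAXIMUM MARGIN BAYESIAN NETWORKS

A margin objective ignores the samples that are classified with enough confidence.

**Definition 2** (Margin Loss). *A margin loss is a convex function $\varphi:\mathbb R\to[0,\infty)$ whose zero set is $[\gamma,\infty)$ for some $\gamma>0$, and which satisfies $\varphi(v)=e^{o(|v|)}$ as $v\to-\infty$. It is a hinge loss if it is a positive multiple of $(\gamma-v)_+$.*

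**Definition 3** (MMBN). *Given a margin loss $\varphi$, weights $a_{jk}>0$ and $N$ i.i.d. samples from $\mathrm P^*$, an MMBN is a minimizer over $f\in\mathcal F^K$ of*
$$\frac1N\sum_{n=1}^N\varphi\big(d_f(c^{(n)},\mathbf x^{(n)})\big),\qquad d_f(j,\mathbf x)=\min_{k\ne j}a_{jk}\big(f_j(\mathbf x)-f_k(\mathbf x)\big).\tag{3}$$
*It is unweighted if all $a_{jk}=1$. For $N=\infty$, the average is replaced by the expectation under $\mathrm P^*$.*

Minimizers exist: the vectors $(v_n)$ that satisfy $v_n\le\min(\gamma,d_f(c^{(n)},\mathbf x^{(n)}))$ for some $f$ form a polyhedron, and $\sum_n\varphi(v_n)$ is coercive on it.

The unweighted hinge case is the objective of Pernkopf et al. (2012). Changing $\gamma$ only rescales its minimizers. Our results therefore also cover the formulation of Guo et al. (2005), in which $\gamma$ is optimized as well.

We assume throughout that
$$N=\infty\qquad\text{or}\qquad \frac{N\,\mathrm{Err}^*}{L\log N}\to\infty.\tag{4}$$
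We say that MMBNs have *error ratio* $\rho$ if, for every $\varepsilon>0$, with probability tending to one all minimizers of (3) satisfy $|\mathrm{Err}(h_f)/\mathrm{Err}^*-\rho|\le\varepsilon$. No rule for choosing among minimizers is needed.

## 4 THEORETICAL RESULTS

### 4.1 Reduction to Two Parameters

Consider a regular sequence. The first lemma shows that Chernoff's bound is tight in the exponent, and that three-way confusions are negligible.

**Lemma 1** (Overlap of the classes). *For all $j\ne k$, the limit of $\alpha_{jk}$ lies in $(0,1)$, we have $\Lambda_{jk}''=\Omega(V)$ uniformly on $[0,1]$, and*
$$\log(1/B_{jk})=\Theta(V),\qquad \log(B_{jk}/Z_{jk})=o(V).$$
*For distinct $j,k,l$, we have $\sum_{\mathbf x}\min(P_j,P_k,P_l)=o(\mathrm{Err}^*)$. Moreover, $\sum_{j<k}w_{jk}=1$.*

The proof is in Appendix A. When a pair $(j,k)$ is fixed, we drop its indices and write $\beta=1-\alpha$. Define a measure on feature vectors by
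$$\nu=P_j^{\beta}P_k^{\alpha}/Z,\qquad\text{so that}\qquad P_j=Ze^{\alpha t}\nu,\quad P_k=Ze^{-\beta t}\nu.\tag{5}$$
Then $\int\min(e^{\alpha t},e^{-\beta t})\,d\nu=1$, and hence $\nu(|t|\le T)\le e^T$. For any sequence $g\in\mathcal F$, the images of $\nu$ under $(t,g)$ therefore have a vaguely convergent subsequence on $\mathbb R\times[-\infty,\infty]$. Here, vague convergence means convergence of the integrals of continuous functions with compact support.

**Lemma 2** (Scores near the decision boundary).

*(a) For every $\varepsilon>0$, $\int e^{-\varepsilon|t|}d\nu=O(1)$.*

*(b) Let $\mu$ be a subsequential vague limit of the images of $\nu$ under $(t,g)$, with $g\in\mathcal F$. Suppose that $\mu(\mathbb R\times\{\pm\infty\})=0$. Then there are $s\in\mathbb R$ and a probability measure $\eta$ on $\mathbb R$ such that, for all measurable $F\ge0$,*
$$\int F\,d\mu=\alpha\beta\iint F(t,st+y)\,dt\,\eta(dy).$$

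The proof is in Appendix B. Taking $g=0$ shows that the image of $\nu$ under $t$ converges vaguely to $\alpha\beta\,dt$. Together with (a), this gives
$$\int F(t)\,d\nu\to\alpha\beta\int F(t)\,dt\tag{6}$$
for continuous $F=O(e^{-\varepsilon|t|})$. The function on the left may vary along the sequence, provided that it obeys a common bound of this form and converges locally uniformly.

Now consider the score difference $f_j-f_k=(t-b)/u$, with threshold $b$ and scale $u>0$. By (5) and Lemma 2, its error on the pair $(j,k)$, divided by $Z$, tends to
$$R(\alpha,b)=\beta e^{\alpha b}+\alpha e^{-\beta b}.\tag{7}$$
The weighted AM–GM inequality gives $R\ge1$, with equality only at $b=0$. Its expected loss on the pair, divided by $Z$, tends to
$$\begin{aligned}J_{jk}(u,b)&=\alpha\beta\int\Big[e^{\alpha t}\varphi\Big(a_{jk}\frac{t-b}u\Big)+e^{-\beta t}\varphi\Big(a_{kj}\frac{b-t}u\Big)\Big]dt\\&=\beta\,e^{\alpha b+\psi(\alpha u/a_{jk})}+\alpha\,e^{-\beta b+\psi(\beta u/a_{kj})},\end{aligned}\tag{8}$$
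where
$$\psi(z)=\log\Big(z\int e^{zv}\varphi(v)\,dv\Big),\qquad z>0.$$

The second derivative $\varphi''$ is a nonnegative measure whose support has maximum $\gamma$, and $\varphi(v)=\int(y-v)_+\,\varphi''(dy)$. Hence
$$\psi(z)=\kappa(z)-\log z,\qquad \kappa(z)=\log\int e^{zy}\varphi''(dy).\tag{9}$$
The derivative $\kappa'(z)$ is the mean of the probability measure proportional to $e^{zy}\varphi''(dy)$. It is nondecreasing and tends to $\gamma$. It equals $\gamma$ at a finite $z$ if and only if $\varphi$ is a hinge loss. In particular, $\psi'$ increases strictly from $-\infty$ to $\gamma$.

**Lemma 3** (Reduction). *Consider a regular sequence satisfying (4). Let the weights in (3), which may depend on the data, converge in probability to constants $a_{jk}>0$. Suppose that there are $u>0$ and $b_1,\dots,b_K$ such that $(u,b_j-b_k)$ is the unique minimizer of $J_{jk}$ for every critical pair. Then MMBNs have error ratio*
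$$\sum_{j<k}w_{jk}\,R(\alpha_{jk},b_j-b_k).$$

The proof is in Appendix C.

### 4.2 The Exact Suboptimality of MMBNs

For $\alpha\in(0,1)$, let $u$ be the unique solution of $\psi'(\alpha u)+\psi'(\beta u)=0$. Define
$$b_\varphi(\alpha)=\psi(\beta u)-\psi(\alpha u),\qquad \rho_\varphi(\alpha)=R(\alpha,b_\varphi(\alpha)).\tag{10}$$
Note that $\rho_\varphi(\alpha)=\rho_\varphi(1-\alpha)$.

**Theorem 1.** *Consider unweighted MMBNs with margin loss $\varphi$ on a regular sequence satisfying (4).*

*(a) If there is exactly one critical pair, with Chernoff parameter $\alpha$, the error ratio is $\rho_\varphi(\alpha)$.*

*(b) If all critical pairs have Chernoff parameter $1/2$, the error ratio is $1$.*

*(c) For a hinge loss,*
$$b_\varphi(\alpha)=\sinh r-r,\qquad r=\log(\beta/\alpha),\tag{11}$$
*and $1\le\rho_\varphi(\alpha)<\sqrt e$. The lower bound is attained only at $\alpha=1/2$.*

*Proof.* With unit weights, the weighted AM–GM inequality applied to (8) gives
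$$\log J(u,b)\ge\beta\psi(\alpha u)+\alpha\psi(\beta u),$$
with equality exactly when $b=\psi(\beta u)-\psi(\alpha u)$. The right side is strictly convex in $u$, with derivative $\alpha\beta[\psi'(\alpha u)+\psi'(\beta u)]$. Thus (10) describes the unique minimizer of $J$.

With one critical pair, Lemma 3 applies directly and gives (a). In case (b), all critical pairs have the same minimizer $(2\arg\min\psi,\,0)$, so Lemma 3 applies with all $b_j=0$.

For a hinge loss, $\psi(z)=\gamma z-\log z+\text{const}$. Therefore $u=1/(2\gamma\alpha\beta)$ and
$$b=\frac{\beta-\alpha}{2\alpha\beta}-\log\frac\beta\alpha=\sinh r-r.$$
This vanishes only at $r=0$. For the upper bound, assume by symmetry that $\alpha<1/2$. Then $0<\alpha b<(\beta-\alpha)/(2\beta)<1/2$, so $R(\alpha,b)\le e^{\alpha b}<\sqrt e$. ∎

### 4.3 The Hinge Loss Is the Unique Minimax Margin Loss

One might hope to reduce the worst-case ratio by reshaping the loss. The next theorem shows that every such change increases it.

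**Theorem 2.** *For a margin loss $\varphi$, let $S(\varphi)$ be the supremum of the error ratio of unweighted MMBNs over all regular two-class sequences satisfying (4). Then $S(\varphi)\ge\sqrt e$, with equality if and only if $\varphi$ is a hinge loss. The same holds if the supremum is restricted to NB models with binary features and uniform class prior.*

*Proof.* We first compute the limit of $\rho_\varphi(\alpha)$ as $\alpha\to0$. Define $z_*$ by $\psi'(z_*)=-\gamma$, and put $z_1=\alpha u$ and $z_2=\beta u$ in (10). Since $\psi'(z_1)=-\psi'(z_2)>-\gamma$, we have $z_1>z_*$. Therefore $z_2=\beta z_1/\alpha\to\infty$, which implies $\psi'(z_2)\to\gamma$ and $z_1\to z_*$. As $\psi(z)/z\to\gamma$,
$$\alpha\, b_\varphi(\alpha)=\beta z_1\frac{\psi(z_2)}{z_2}-\alpha\psi(z_1)\to\gamma z_*.$$
It follows that $\rho_\varphi(\alpha)\to e^{\gamma z_*}$. By (9),
$$1/z_*=\gamma+\kappa'(z_*)\le2\gamma,$$
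with equality only for a hinge loss. The limit is thus $\sqrt e$ for a hinge loss and strictly larger otherwise.

It remains to realize arbitrarily small $\alpha$. Take an NB model with uniform prior, an even number $L\to\infty$ of binary features, and
$$\mathrm P^*(X_i=1\mid C=1)=\tfrac12,\qquad \mathrm P^*(X_i=1\mid C=2)=q_i.$$
Let $q_i$ alternate between two small fixed numbers whose logits have an irrational ratio. The increments of $t_{12}$ are plus or minus these logits, so (2) holds. Moreover,
$$\frac{\Lambda_{12}(\lambda)+\log2}L=(\lambda-1)\log2+\frac12\sum_{i=1}^2\log\big(q_i^\lambda+(1-q_i)^\lambda\big).$$
The minimizer $\alpha$ does not depend on $L$, so the sequence is regular. As $q_1,q_2\to0$, the right side tends to the increasing function $(\lambda-1)\log2$ at every $\lambda>0$. By convexity, $\alpha\to0$. Theorem 1 now gives all the claims. ∎

### 4.4 An Asymptotically Optimal Margin Objective

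The bias $b_\varphi$ arises because the two class densities in (5) decay at different rates across the decision boundary. It disappears when the margin of each class is measured relative to its own rate.

**Theorem 3.** *Consider a regular sequence satisfying (4), with any number $K$ of classes, and any margin loss. MMBNs with weights $a_{jk}=\alpha_{jk}$ have error ratio $1$. If also $N\ge L^3$, the same holds when the weights are the Chernoff parameters of the maximum likelihood BN fitted to the same training set.*

*Proof.* With $a_{jk}=\alpha$ and $a_{kj}=\beta$, formula (8) factorizes:
$$J_{jk}(u,b)=e^{\psi(u)}R(\alpha_{jk},b).$$
Its unique minimizer is $(\arg\min\psi,\,0)$, which is the same for all pairs. Lemmas 1 and 3 give the ratio $\sum_{j<k}w_{jk}=1$.

For the second claim, each assignment to the parents of a node has probability $\Omega(1)$ by (R2). By Hoeffding's inequality and a union bound, with probability tending to one all $O(L)$ estimated table entries are within $O(\sqrt{\log N/N})$ of the truth. The estimate $\hat\Lambda_{jk}$ then satisfies
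$$\sup_{[0,1]}|\hat\Lambda_{jk}-\Lambda_{jk}|=O\big(L\sqrt{\log N/N}\big)\to0.$$
Since $\Lambda_{jk}''=\Omega(V)$, its minimizer differs from $\alpha_{jk}$ by $o(1)$. Lemma 3 applies again. ∎

For the hinge loss, the resulting objective is to maximize
$$\sum_{n=1}^N\min\Big(\gamma,\ \min_{k\ne c^{(n)}}\hat\alpha_{c^{(n)}k}\log\frac{\mathrm P^{\mathcal B}(c^{(n)},\mathbf x^{(n)})}{\mathrm P^{\mathcal B}(k,\mathbf x^{(n)})}\Big).\tag{12}$$
This is a linear program over $\mathcal F^K$, followed by renormalization. Each weight is found by one-dimensional convex minimization, and the recursion of Section 2 evaluates $\hat\Lambda_{jk}$ in $O(L)$ operations.

Multiplicative margin weights have been used to counter label imbalance (see Kini et al., 2021). The weights in (12) correct a different effect, which is present even under a uniform prior.

## 5 EXAMPLES

### 5.1 Size of the Suboptimality

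Table 1 evaluates the limit law for the hinge loss. Expanding (7) and (11) gives $\rho_\varphi=1+r^6/288+O(r^8)$. The loss in accuracy is therefore of sixth order in the asymmetry between the classes.

*Table 1: Error ratio of unweighted hinge MMBNs with one critical pair.*

| $\alpha$ | 0.5 | 0.4 | 0.3 | 0.2 | 0.1 | 0.01 | $\to0$ |
|---|---|---|---|---|---|---|---|
| $\rho_\varphi(\alpha)$ | 1 | 1.00002 | 1.0011 | 1.017 | 1.140 | 1.551 | 1.649 |

For $\varphi(v)=(\gamma-v)_+^p$ with $p\ge1$, we have $\psi'(z)=\gamma-p/z$. The limit as $\alpha\to0$ is then $e^{p/2}$. For the squared hinge it is $e$.

### 5.2 Randomly Drawn NB Models

Tschiatschek and Pernkopf (2013) drew NB tables at random and observed suboptimal MMBNs with five features. Consider a version of this experiment with $L\to\infty$. Fix a positive class prior and a common alphabet with at least two values. Draw all vectors $\mathrm P^*(X_i\mid C=j)$ independently from one density on the probability simplex, supported on vectors with entries at least $1/D$.

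Almost surely, $V=\Theta(L)$ and the empirical distribution of the increments converges to a law without atoms. This gives (R3). Also, $\Lambda_{jk}/L$ converges to a strictly convex function that is symmetric about $1/2$, so all $\alpha_{jk}\to1/2$. Theorem 1(b), applied along subsequences satisfying (R4), shows that under (4) unweighted MMBNs have error ratio $1$ for almost every draw and every $K$.

## 6 DISCUSSION

Tschiatschek and Pernkopf (2013) attributed the good performance of MMBNs to model mismatch and early stopping. Theorem 1 supplies a further explanation, which applies to exact minimizers and correct models. On regular two-class sequences, the only first-order effect of the hinge objective is a shift of the decision threshold. Its cost is small unless the classes are very asymmetric. With more classes, Lemma 1 shows that inputs on which three classes compete contribute a vanishing share of the Bayes error. This is why Theorem 3 needs no assumption of a dominant class.

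The results have several limits. They concern ratios as the Bayes error vanishes, and they give no rate of convergence. In particular, we do not claim that (12) is exactly Bayes consistent on a fixed network. Condition (4) requires more than $L/\mathrm{Err}^*$ samples. Lattice log-odds, features of unbounded degree and table entries tending to zero are excluded. Finally, Theorem 1 does not treat several critical pairs unless all their Chernoff parameters equal $1/2$. Theorem 3 has no such restriction.

## 7 CONCLUSION

For regular two-class networks with vanishing Bayes error and enough data, we expressed the suboptimality of MMBNs exactly in terms of the Chernoff parameter. Its supremum is $\sqrt e$, and the hinge is the only margin loss that achieves this value. Weighting the margins by the Chernoff parameters removes the suboptimality in the same regime, for any fixed number of classes. Rates of convergence, and training sets of size comparable to $L/\mathrm{Err}^*$, remain to be studied.

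## A PROOF OF LEMMA 1

**Preliminaries.** For $g\in\mathcal F$, write $\|g\|^2=\sum_e(\nabla_eg)^2$. An increment of $t_{jk}$ at $i$ is at most $2\sum_{i':\,i\in\mathrm{fa}(i')}\delta_{i'}$ in absolute value. By (R2) and by (2) with $\xi=1$, the increments of $t_{jk}$ are therefore $O(1)$, and $\|t_{jk}\|^2=\Theta(V)$.

Call a distribution $Q$ *tame* if $\log Q\in\mathcal F$ has increments $O(1)$. The distributions $Q_\lambda\propto P_j^{1-\lambda}P_k^\lambda$ are tame, uniformly in $\lambda\in[0,1]$. Under a tame distribution, each assignment to a bounded set of features has probability $\Omega(1)$ given all other features.

A *system* is a set of switches whose sets $\mathrm{nb}(i)$ are pairwise disjoint. By (R2) and greedy coloring, any set of switches splits into $O(1)$ systems.

Fix a system. A switch is *active* at $\mathbf x$ if it is on or off there. Let $A_e$ indicate that $e$ is active and $\omega_e$ that it is on. Partition the feature vectors into *cells*, where two vectors share a cell if they differ only by toggling active switches of the system. On each cell, every $g\in\mathcal F$ is affine in the active bits $\omega_e$, with coefficients $\nabla_eg$. Under a tame $Q$, given the cell, these bits are thus independent. Their means $p_e$ have logits $\nabla_e\log Q$ and are bounded away from $0$ and $1$.

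Each $A_e$ equals $1$ with probability $\Omega(1)$ given the others. For weights $0\le\theta_e=O(1)$, successive conditioning gives
$$\mathbb E_Q\exp\Big(-\sum_e\theta_eA_e\Big)\le\exp\Big(-\Omega\Big(\sum_e\theta_e\Big)\Big).\tag{13}$$

We also need that tame $Q,Q'$ satisfy
$$\sum_{\mathbf x}\sqrt{QQ'}\le\exp\big(-\Omega(\|\log(Q/Q')\|^2)\big).\tag{14}$$
Choose a system that carries a constant fraction of the squared norm. The affinity $\sqrt{p_ep_e'}+\sqrt{(1-p_e)(1-p_e')}$ of an active bit equals $e^{-\theta_e}$, with $\theta_e=\Theta((\nabla_e\log(Q/Q'))^2)$. The left side of (14) is therefore
$$\sum_{\text{cells }S}\sqrt{Q(S)Q'(S)}\,e^{-\sum_e\theta_eA_e}\le\Big(\mathbb E_Qe^{-2\sum_e\theta_eA_e}\Big)^{1/2},$$
by the Cauchy–Schwarz inequality. Now (13) gives (14).

**Step 1: the Chernoff parameter.** Fix a pair. We have $|\Lambda(0)|,|\Lambda(1)|=O(1)$, and (14) gives $\Lambda(1/2)\le-\Omega(V)$. Corresponding rows of the tables of $X_i$ for the two classes have Kullback–Leibler divergence $O(\delta_i^2)$. By the chain rule, $|\Lambda'(0)|$ and $|\Lambda'(1)|$ are $O(V)$. The convex function $\Lambda$ is thus $O(V)$-Lipschitz on $[0,1]$. It follows that $\alpha,\beta=\Omega(1)$ and $\log(1/B)=\Theta(V)$.

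Conditioning on the cells of a system that carries a constant fraction of $\|t\|^2$ gives
$$\Lambda''(\lambda)=\mathrm{Var}_{Q_\lambda}(t)\ge\sum_eQ_\lambda(A_e=1)\,p_e(1-p_e)(\nabla_et)^2=\Omega(V).$$

**Step 2: tightness of Chernoff's bound.** Let $Q=Q_\alpha$, so that $\mathbb E_Qt=-\Lambda'(\alpha)=0$. By Jensen's inequality,
$$1\ge Z/B=\mathbb E_Q\min(e^{\alpha t},e^{-\beta t})\ge\exp(-\mathbb E_Q|t|).$$
It suffices to prove that $\mathrm{Var}_Q(t)=o(V^2)$.

By Condition 1, $Q$ is a BN over the features, and by tameness its table entries are $\Omega(1)$. Write $t=\text{const}+\sum_i\ell_i$, where $\ell_i$ is the log-ratio of the two true tables of $X_i$. Put $m_i=\mathbb E_Q[\ell_i\mid\mathbf X_{\mathrm{pa}(i)}]$. In topological order, the variables $\ell_i-m_i$ are martingale differences, so their sum has variance at most $V$.

Let $\zeta_i$ be the largest $\ell_1$-distance between corresponding rows of the tables of $X_i$ under $Q$ and under $\mathrm P^*(\cdot\mid j)$. Then $\|m_i\|_\infty\le O(\delta_i^2)+\delta_i\zeta_i$. Every parent assignment has $Q$-probability $\Omega(1)$. Pinsker's inequality and the chain rule therefore yield
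$$\Omega\Big(\sum_i\zeta_i^2\Big)\le\mathrm{KL}\big(Q\,\|\,\mathrm P^*(\cdot\mid j)\big)=-\alpha\mathbb E_Qt-\log B+\log\mathrm P^*(j)=O(V).$$
By the Cauchy–Schwarz inequality, $\sum_i\|m_i\|_\infty=O(V)$. Also $\|m_i\|_\infty\le\delta_i=O(1)$.

Consider the forest with edges $p(i)\to i$. By Condition 1, all feature ancestors of $i$ in $\mathcal G$ lie on its path to the root. Hence different trees are independent. The vectors $\mathbf X_{\mathrm{fa}(i)}$ form a Markov chain along each downward path, and paths that branch at $h$ are independent given $\mathbf X_{\mathrm{fa}(h)}$.

Take a downward path $i_0,\dots,i_{D+1}$. An element of $\mathrm{fa}(i_{D+1})$ outside $\{i_1,\dots,i_{D+1}\}$ would belong to all $D+2$ families on the path, contradicting (R2). Thus $\mathbf X_{\mathrm{fa}(i_{D+1})}$ is a function of the $D+1$ newly drawn variables. Each $(D+1)$-step transition kernel has entries $\Omega(1)$, and so contracts oscillations by a fixed factor. Conditioning on the family of the lowest common ancestor gives, for some fixed $\theta<1$,
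$$|\mathrm{Cov}_Q(m_i,m_{i'})|\le O\big(\theta^{\,\mathrm{dist}(i,i')}\big)\,\|m_i\|_\infty\|m_{i'}\|_\infty,$$
where the distance is measured in the forest. Splitting the pairs at distance $T$, we obtain
$$\mathrm{Var}_Q\Big(\sum_im_i\Big)=O\big((D+1)^TV+\theta^TV^2\big).$$
As $T$ is arbitrary, this is $o(V^2)$.

**Step 3: three classes.** Let $Q_{jk},Q_{jl},Q_{kl}$ be the distributions of Step 2 for the three pairs. Since $\min(P_j,P_k)\le B_{jk}Q_{jk}$ and $Z_{jk}\le\mathrm{Err}^*$, any two of these distributions, $Q$ and $Q'$, satisfy
$$\sum_{\mathbf x}\min(P_j,P_k,P_l)\le e^{o(V)}\,\mathrm{Err}^*\sum_{\mathbf x}\sqrt{QQ'}.\tag{15}$$

For a switch $e$, order the increments of $\log P_j,\log P_k,\log P_l$ as $y_1\le y_2\le y_3$. The increments of $\log Q_{jk},\log Q_{jl},\log Q_{kl}$ are convex combinations of the three pairs of these numbers, with coefficients $\Omega(1)$. The combination of $y_2,y_3$ exceeds that of $y_1,y_2$ by $\Omega(y_3-y_1)$, and $y_3-y_1\ge|\nabla_et_{jk}|$. Summing squares over $e$, some choice of $Q,Q'$ has $\|\log(Q/Q')\|^2=\Omega(V)$. By (14), the right side of (15) is $o(\mathrm{Err}^*)$.

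Finally, let $P_{(1)}\ge\dots\ge P_{(K)}$ be the ordered values $P_j(\mathbf x)$. Then
$$\sum_{j<k}Z_{jk}-\mathrm{Err}^*=\sum_{\mathbf x}\sum_{i\ge3}(i-2)P_{(i)}=o(\mathrm{Err}^*),$$
which gives $\sum_{j<k}w_{jk}=1$. ∎

## B PROOF OF LEMMA 2

Fix a pair. Put $\Delta_e=\nabla_et$, and let the constant $\bar\Delta$ bound all $|\Delta_e|$. Reversing a switch changes the sign of its increments, so we use only switches with $\Delta_e>0$. By Lemma 1, $\nu=e^{o(V)}Q$ for the tame distribution $Q=Q_\alpha$.

**Lemma 4** (Switching inequality). *Let $\mathcal I$ be a sequence of sets of switches with $\Delta_e>0$ and $\sum_{e\in\mathcal I}\Delta_e^2=\Omega(V)$. Let $H$ and $U$ be uniformly bounded sequences of functions such that*
$$\frac{H(\mathbf x^e)-H(\mathbf x)}{\Delta_e}\ge U(\mathbf x)$$
*whenever $e\in\mathcal I$ is off at $\mathbf x$. Then*
$$\int U\,d\nu\le o(1)\Big(1+\int(|H|+|U|)\,d\nu\Big).$$

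*Proof.* Passing to a subset, we may assume that $\mathcal I$ is a system. The quantity $W=\sum_eA_ep_e(1-p_e)\Delta_e^2$ is constant on cells. By (13) and Markov's inequality, there is a constant $c_0>0$ such that $E=\{W\ge c_0V\}$ has $Q(E^c)\le e^{-\Omega(V)}$. On $E$, define
$$q_e=\frac{A_e(1-\omega_e)p_e\Delta_e^2}W,\qquad q=\sum_eq_e,\qquad Y=\sum_e\frac{A_e(\omega_e-p_e)\Delta_e}W.$$
Set all three to zero outside $E$. Note that $0\le q=O(1)$.

A bit $\omega$ with mean $p$ satisfies, for any function $h$,
$$\mathbb E\big[(1-\omega)\,p\,(h(1)-h(0))\big]=\mathbb E[(\omega-p)h(\omega)].$$
Applying this identity to each active bit within each cell gives
$$\int qU\,d\nu\le\int\sum_eq_e\frac{H(\mathbf x^e)-H(\mathbf x)}{\Delta_e}\,d\nu=\int YH\,d\nu.\tag{16}$$

On a cell in $E$, both $Y$ and $q-1$ are sums of independent centered variables whose squared ranges sum to $O(1/V)$. By Hoeffding's inequality, each exceeds $y$ in absolute value with conditional probability at most $2e^{-\Omega(Vy^2)}$. Since $\nu=e^{o(V)}Q$, for every fixed $y>0$,
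$$\int\big[(|Y|-y)_++(|q-1|-y)_+\big]\,d\nu\to0.$$
Together with (16), this yields $\int U\,d\nu\le y\int(|H|+|U|)\,d\nu+o(1)$. As $y$ is arbitrary, the claim follows. ∎

**Part (a).** We may assume $\varepsilon\le1$. Let $h(t)=-\mathrm{sign}(t)e^{-\varepsilon|t|}$ for $|t|\ge1$, interpolated linearly on $[-1,1]$. Then $|h(t)|\le e^{-\varepsilon|t|}$. For $0<\Delta\le\bar\Delta$,
$$\frac{h(t+\Delta)-h(t)}\Delta\ge U(t):=\varepsilon e^{-\bar\Delta}e^{-\varepsilon|t|}-2\cdot\mathbf 1\{|t|\le1+\bar\Delta\}.$$
Apply Lemma 4 with $H=h(t)$ and all switches with $\Delta_e>0$. Let $I=\int e^{-\varepsilon|t|}d\nu$, and recall that $\nu(|t|\le T)\le e^T$. We obtain $\varepsilon e^{-\bar\Delta}I\le O(1)+o(1)I$, so $I=O(1)$.

**Part (b).** Denote the coordinates of $\mu$ by $(t,v)$. By (a),
$$\int\min(e^{\alpha t},e^{-\beta t})\,d\mu=1.\tag{17}$$
Thus $\mu$ is nonzero, and it is finite on every strip $[-T,T]\times\mathbb R$.

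Place mass $\Delta_e^2/V$ at the point $(\Delta_e,\nabla_eg/\Delta_e)$ for each switch. This defines measures of total mass $\Theta(1)$ on the compact space $[0,\bar\Delta]\times[-\infty,\infty]$. Pass to a subsequence along which they converge weakly to a measure $\sigma\ne0$. For any neighborhood of a point in the support of $\sigma$, the switches in that neighborhood satisfy the hypothesis on $\mathcal I$ in Lemma 4.

*Step 1: the support of $\sigma$ contains no infinite slope.* Suppose that it contains a point with slope $+\infty$. The case $-\infty$ follows by replacing $g$ with $-g$.

Choose $T$ with $\mu((-T,T)^2)>0$. Let $\chi\ge0$ be compactly supported, $1$-Lipschitz, and equal to $1$ on $[-T,T+\bar\Delta]$. Let $\tilde\chi\ge0$ be continuous, compactly supported, and equal to $1$ within distance $\bar\Delta$ of the support of $\chi$. Fix $M\ge T$. Use the switches with $\nabla_eg\ge M\Delta_e$ and the function $H=\chi(t)\arctan(g/M)$. We have
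$$\begin{aligned}H(\mathbf x^e)-H(\mathbf x)\ge{}&\chi(t+\Delta_e)\big[\arctan(g/M+\Delta_e)-\arctan(g/M)\big]\\&+\big[\chi(t+\Delta_e)-\chi(t)\big]\arctan(g/M).\end{aligned}$$
Lemma 4 therefore applies with
$$U=\frac{\mathbf 1\{|t|<T,\ |g|<T\}}{1+(1+\bar\Delta)^2}-\tilde\chi(t)\,|\arctan(g/M)|.$$
In the limit, it gives
$$\frac{\mu((-T,T)^2)}{1+(1+\bar\Delta)^2}\le\int\tilde\chi(t)\,|\arctan(v/M)|\,d\mu.$$
Since $\mu$ has no mass at $v=\pm\infty$, the right side tends to zero as $M\to\infty$. This is a contradiction.

*Step 2: invariance.* For $F\in C_c^\infty(\mathbb R^2)$, put
$$\mathcal D_{\Delta,s}F(t,v)=\int_0^1\big((\partial_t+s\,\partial_v)F\big)(t+\theta\Delta,\,v+\theta s\Delta)\,d\theta.$$
For $\Delta>0$, this equals $[F(t+\Delta,v+s\Delta)-F(t,v)]/\Delta$. It is continuous in $(\Delta,s)$, uniformly in $(t,v)$.

Let $(\Delta,s)$ lie in the support of $\sigma$, and let $\varepsilon>0$. Apply Lemma 4 to the switches in a sufficiently small neighborhood of this point, with
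$$H=\pm F(t,g),\qquad U=\pm\mathcal D_{\Delta,s}F(t,g)-\varepsilon\mathbf 1\{|t|\le T\},$$
where $T$ is large and depends only on $F$ and $\bar\Delta$. Passing to the limit and letting $\varepsilon\to0$ gives $\int\mathcal D_{\Delta,s}F\,d\mu=0$. If $\Delta>0$, then $\mu$ is invariant under translation by $\Delta(1,s)$. If $\Delta=0$, it is invariant under all translations along $(1,s)$.

*Step 3: the invariance group is a line.* Let $\Gamma$ be the closed group of translations that preserve $\mu$. Suppose that $\Gamma$ contains two linearly independent vectors. The lattice that they generate has infinitely many points in some vertical strip. A compact set of positive measure then has infinitely many disjoint translates of the same measure inside one strip. This contradicts (17).

Hence all points in the support of $\sigma$ have the same slope $s$, and $\Gamma$ is a nontrivial closed subgroup of $\mathbb R(1,s)$. Suppose that $\Gamma=h\mathbb Z(1,s)$ with $h>0$. By Step 2, the first coordinate on the support of $\sigma$ takes values in $\{h,2h,\dots\}$. For $\xi=\pi/h$, we then have
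$$\int\frac{\sin^2(\xi\Delta)}{\Delta^2}\,d\sigma=0.$$
The integrand extends continuously to $\Delta=0$, so this contradicts (2). Therefore $\Gamma=\mathbb R(1,s)$.

In the coordinates $(t,\,y=v-st)$, the measure $\mu$ is thus the product of Lebesgue measure and a finite measure. By (17) and $\int\min(e^{\alpha t},e^{-\beta t})\,dt=1/(\alpha\beta)$, the latter has mass $\alpha\beta$. ∎

## C PROOF OF LEMMA 3

Let $d_f$ be the margin computed with the limiting weights. Put
$$J^*=\sum_{j<k}w_{jk}J_{jk}(u,b_j-b_k),\qquad \varphi_M=\min\big((\varphi-1/M)_+,\,M\big),\quad M\ge1.$$
Each $\varphi_M$ is nonincreasing and extends continuously to $[-\infty,\infty]$. As $M\to\infty$, these functions increase to $\varphi$, with $\varphi(-\infty)=\infty$. Expectations are taken under $\mathrm P^*$. Call a deterministic sequence $f\in\mathcal F^K$ *admissible* if
$$\limsup\ \mathbb E\varphi_M(d_f)/\mathrm{Err}^*\le J^*\quad\text{for every }M.\tag{18}$$
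We first find the error of admissible sequences. We then show that the minimizers of (3) behave in the same way.

**Step 1: limits of admissible sequences.** It suffices to argue along subsequences. We may therefore assume that, for each critical pair, the image of $\nu_{jk}$ under $(t_{jk},f_j-f_k)$ converges vaguely to a measure $\mu_{jk}$. Its first marginal is $\alpha\beta\,dt$.

Let $S_{jk}$ be the set where $P_l<\min(P_j,P_k)$ for all other classes $l$. These sets are disjoint for different pairs. For a critical pair, Lemma 1 gives
$$\nu_{jk}\big(\{|t_{jk}|\le T\}\setminus S_{jk}\big)\le\frac{e^T}{Z_{jk}}\sum_{l\ne j,k}\sum_{\mathbf x}\min(P_j,P_k,P_l)\to0.$$
Restricting $\nu_{jk}$ to $S_{jk}$ thus leaves its limit unchanged.

Let $E_T$ be the set of samples $(j,\mathbf x)$ such that $\mathbf x\in S_{jk}$ and $|t_{jk}(\mathbf x)|\le T$ for some critical pair $\{j,k\}$. On $E_T$, define $d'=a_{jk}(f_j-f_k)$. Then $d'\ge d_f$. By (5), $\mathbb E[\mathbf 1_{E_T}\varphi_M(d')]/\mathrm{Err}^*$ converges to
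$$I(T,M)=\sum_{\text{critical }j<k}w_{jk}\int_{|t|\le T}\big[e^{\alpha_{jk}t}\varphi_M(a_{jk}v)+e^{-\alpha_{kj}t}\varphi_M(-a_{kj}v)\big]\,d\mu_{jk}.$$
By (18), $I(T,M)\le J^*$. Let $T,M\to\infty$. By monotone convergence, the same expression with $\varphi$ and without the cutoff is at most $J^*$.

In particular, $\mu_{jk}$ has no mass at $v=\pm\infty$. By Lemma 2(b), it is a mixture of the measures $\alpha\beta\,dt$ on lines $v=st+y$. A line with $s\le0$ has infinite loss, because $\varphi\ge\varphi(0)>0$ on $(-\infty,0]$. A line with $s>0$ has loss $J_{jk}(1/s,-y/s)$. Since $J^*$ is the weighted sum of the unique minima of these functions, we conclude that
$$\mu_{jk}\text{ is }\alpha\beta\,dt\text{ on the line }v=(t-b_j+b_k)/u,\qquad I(T,M)\uparrow J^*.\tag{19}$$

**Step 2: the error of admissible sequences.** Let
$$\Xi=\varphi_M(d_f)-\mathbf 1_{E_T}\varphi_M(d')\ge0.$$
Then $\limsup\mathbb E\Xi/\mathrm{Err}^*\le J^*-I(T,M)$. Fix $\varepsilon>0$ and put $\zeta=(\varphi(0)-\varphi(\varepsilon))/2>0$. For large $M$, a sample with $d_f\le0$ has $\Xi\ge\zeta$, unless it lies in $E_T$ and has $d'\le\varepsilon$. Hence, for any rule of breaking ties,
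$$\mathrm P^*(E_T,\ d'<0)\le\mathrm{Err}(h_f)\le\mathrm P^*(E_T,\ d'\le\varepsilon)+\mathbb E\Xi/\zeta.$$
Divide by $\mathrm{Err}^*$ and pass to the limit along the sequence. Then let $T,M\to\infty$, and finally $\varepsilon\to0$. By (5) and (19), both bounds tend to $\sum_{j<k}w_{jk}R(\alpha_{jk},b_j-b_k)$.

**Step 3: minimizers of (3).** Let $\hat d_f$ be the margin computed with the weights actually used. Fix $\theta\in(0,1/2)$. With probability tending to one, the ratios of these weights to their limits lie in $[1-\theta,1+\theta]$. In that case $|\hat d_f-d_f|\le\theta|d_f|$ for all $f$.

For an upper bound on the optimal value, take $f_j^\circ=(\log P_j-b_j)/u$, which lies in $\mathcal F$. Then $\varphi(\hat d_{f^\circ})\le\varphi^\theta(d_{f^\circ})$, where $\varphi^\theta(v)=\varphi(v-\theta|v|)$. Bound the maximum of the losses over competing classes by their sum, and apply (5) and (6) to each pair. The subexponential growth of $\varphi$ supplies the required decay. We obtain
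$$\limsup_{\theta\to0}\ \limsup\ \frac{\mathbb E\varphi^\theta(d_{f^\circ})}{\mathrm{Err}^*}\le J^*,\qquad \mathbb E\big[\varphi^\theta(d_{f^\circ})^2\big]=O(\mathrm{Err}^*).$$
Since $N\,\mathrm{Err}^*\to\infty$, Chebyshev's inequality shows that, for every $\varepsilon>0$, the optimal value of (3) is at most $(J^*+\varepsilon)\mathrm{Err}^*$ with probability tending to one.

For a lower bound, fix $M$. The function $\min(\varphi,M+1)$ is continuous, and constant on each side of a bounded interval. For sufficiently small $\theta$, we therefore have $\varphi(\hat d_f)\ge\varphi_M(d_f)$ for all $f$.

We use the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). Let $\mathrm P^{\mathcal T}$ be the empirical distribution, and consider a class of sets with shatter coefficient $\mathcal S$. With probability at least $1-\delta$, every set $A$ in the class satisfies
$$\mathrm P^*(A)-\mathrm P^{\mathcal T}(A)\le2\sqrt{\mathrm P^*(A)\log(4\mathcal S(2N)/\delta)/N}.$$
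Each set $\{d_f<v\}$ is a union of $K(K-1)$ sets of the form $\{c=j,\ g(\mathbf x)<0\}$ with $g\in\mathcal F$. As $\dim\mathcal F=O(L)$, this class has $\log\mathcal S(2N)=O(L\log N)$. Taking $\delta=1/N$ gives
$$\mathrm P^{\mathcal T}(A)\ge(1-\varepsilon)\mathrm P^*(A)-O\big(L\log N/(\varepsilon N)\big).$$
Integrate over the level sets of $\varphi_M(d_f)$ and use (4). With probability tending to one, the objective (3) is at least
$$(1-\varepsilon)\,\mathbb E\varphi_M(d_f)-o(\mathrm{Err}^*),$$
uniformly in $f$. For $N=\infty$, both bounds hold without the sampling terms.

Thus, for all fixed $M$ and $\varepsilon$, with probability tending to one every minimizer satisfies
$$\mathbb E\varphi_M(d_f)\le(J^*+\varepsilon)\,\mathrm{Err}^*.\tag{20}$$
This remains true if $M\to\infty$ and $\varepsilon\to0$ sufficiently slowly along the sequence. Every deterministic sequence satisfying (20) with these parameters is admissible. By Step 2, $\mathrm{Err}(h_f)/\mathrm{Err}^*$ converges to the claimed value uniformly over all such $f$. ∎
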